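# Information matrix equivalence in the presence of censoring: A short proof for semiparametric copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2021) showed that the sensitivity and variability matrices of a correctly specified survival copula model agree when the event times are right censored. We prove this theorem from a single limit. The likelihood ratio of the censored data has mean one, so the mean of its second-order Taylor quotient is a constant multiple of $1/t$. Such a function has a finite limit at $t=0$ only if it is zero. No derivative is moved through an integral over censored values, and the censoring patterns need no separate treatment. The same limit also proves the theorem without the assumption that the derivatives of the log-likelihood are continuous on the closed unit square, an assumption that excludes the Gaussian copula.

**Key words:** Bartlett identity, likelihood ratio, right censoring, survival copula.

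## 1 Introduction

A regular parametric model offers two ways to compute the information in an observation. With $\ell$ the log-likelihood and subscripts denoting derivatives, they are the *sensitivity matrix* and the *variability matrix*,

$$
\mathbf S^*(\theta)=\mathbb E^0[-\ell_{\theta\theta}],\qquad \mathbf V^*(\theta)=\mathbb E^0[\ell_\theta\ell_\theta^\top], \tag{1}
$$

where $\mathbb E^0$ is expectation under the true law. Their equality at the true parameter is the second Bartlett identity (Bartlett, 1953), also called the information matrix equivalence.

White (1982) turned this equality into a specification test, and Huang and Prokhorov (2014) adapted his test to copulas with complete data. For censored data, Zhou (2021) worked in the semiparametric copula model of Shih and Louis (1995) and Chen et al. (2010). The main theorem of that paper is the equivalence for the censored likelihood, on which its information ratio test rests. The proof expands the score and Hessian over four censoring patterns and rewrites each contribution as an integral of a second derivative of the copula density. It exchanges differentiation and integration four times. A related test is due to Sun et al. (2023), whose arguments we have not been able to compare with ours.

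General likelihood theory suggests two other routes. One relates the observed information to that of the complete data, as in Louis (1982), and so needs regularity at both levels. The other writes the observed likelihood as a density, dominates its first two derivatives, and differentiates its integral twice. Nasri and Rémillard (2023) use such densities for copula models whose margins have atoms.

Our aim is to reduce the proof to one change of measure and one limit. The change of measure is standard for incomplete data (Dempster et al., 1977; see also Pollard, 2013). The idea of extracting identities from the normalization of a density is Bartlett's, and its use through local expansions is familiar from Le Cam's theory (Pollard, 1997). We claim neither as new.

When the derivatives of $\ell$ are bounded, as Zhou's conditions imply, our proof is a shortened form of the second route. It is much shorter than Zhou's, although the saving over that general route is modest. The difference matters more for unbounded derivatives. There the remaining moment conditions do not imply the identity for general densities, yet our limit survives because of one inequality that uses the fixed margins of a copula. We have not seen this last argument elsewhere.

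Section 2 sets out the model and Zhou's theorem. Section 3 treats unbounded derivatives, and Section 4 concludes. The proofs are in the Appendix and use only elementary calculus and integration theory.

## 2 Information Matrix Equivalence in the Presence of Censoring

Let the event times $(T_1,T_2)$ have continuous marginal survival functions $H_1^0,H_2^0$ and survival copula $\mathbb C^0$. Consider a family of copulas $\mathbb C(u_1,u_2;\theta)$, $\theta\in\Theta\subset\mathbb R^p$.

**Definition 1.** The family is *correctly specified* if $\mathbb C^0=\mathbb C(\cdot\,;\theta_0)$ for some $\theta_0\in\Theta$.

### 2.1 Likelihood Function

The censoring times $(C_1,C_2)$ are independent of $(T_1,T_2)$. Put $Y_r=H_r^0(T_r)$ and $B_r=H_r^0(C_r)$ for $r=1,2$. Then $Y=(Y_1,Y_2)$ has distribution function $\mathbb C^0$ and is independent of $B=(B_1,B_2)$. On this scale, the observation is almost surely

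$$
Z=(U_1,U_2,\delta_1,\delta_2),\qquad U_r=\max(Y_r,B_r),\quad \delta_r=I(Y_r\ge B_r).
$$

Write $c_r=\partial\mathbb C/\partial u_r$ and $c=\partial^2\mathbb C/\partial u_1\partial u_2$. The likelihood and log-likelihood are

$$
L(\theta;z)=c^{\,\delta_1\delta_2}\,c_1^{\,\delta_1(1-\delta_2)}\,c_2^{\,(1-\delta_1)\delta_2}\,\mathbb C^{\,(1-\delta_1)(1-\delta_2)},\qquad \ell=\log L, \tag{2}
$$

with each factor evaluated at $(u_1,u_2;\theta)$. We omit the data argument when it is $Z$.

We spell out two conventions that are implicit in Zhou's formulation and proof.

- Equation (2) is a likelihood with a finite logarithm. That is, $c(\cdot\,;\theta)$ is the density of $\mathbb C(\cdot\,;\theta)$, and $0<L<\infty$ at every possible observation. Possible observations have $0<u_r<1$ if $\delta_r=1$, and $0<u_r\le1$ if $\delta_r=0$.
- The model on $\Theta$ determines the derivatives in $\theta$. For this we take $\theta_0$ to be an interior point of $\Theta$ or a limit of interior points.

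**Definition 2.** The *pseudo-true value* is $\theta^*=\arg\max_{\theta\in\Theta}\mathbb E^0[\ell(\theta)]$.

### 2.2 Information Matrix Equivalence

We keep Zhou's numbering of the regularity conditions. Let $\|\cdot\|$ be the Euclidean norm of a vector or matrix, and put $v_r=u_r(1-u_r)$ and $V_r=U_r(1-U_r)$. Conditions on $\ell$ apply to every censoring pattern, and the constants may differ between the parts of R6.

- **R1.** The event-time pairs are i.i.d. with continuous margins. The censoring pairs are i.i.d., are independent of the event times, and put no mass at time zero.
- **R2.** $\Theta$ is compact, and for each $\epsilon>0$ the difference $\mathbb E^0[\ell(\theta^*)]-\mathbb E^0[\ell(\theta)]$ has a positive infimum over $\|\theta-\theta^*\|\ge\epsilon$.
- **R3.** The partial derivatives of $\mathbb C^0$ are continuous.
- **R4.** $\ell$ is continuous in $\theta$.
- **R5.** $\ell_\theta$, $\ell_{\theta\theta}$ and $\ell_{\theta,u_r}$ exist and are jointly continuous on $[0,1]^2\times\Theta$.
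- **R6.** For all $\theta\in\Theta$:
  - (i) $\|\ell_\theta\|\le q\,v_1^{-a_1}v_2^{-a_2}$, where $a_1,a_2\ge0$ and $\mathbb E^0[V_1^{-2a_1}V_2^{-2a_2}]<\infty$;
  - (ii) for $s\ne r$, $\|\ell_{\theta,u_r}\|\le q\,v_s^{-a_s}v_r^{-a_r}$, where $\mathbb E^0[V_s^{\epsilon_s-a_s}V_r^{-a_r}]<\infty$ for some $\epsilon_s\in(0,1/2)$;
  - (iii) $\|\ell_{\theta\theta}\|\le q\,v_1^{-a_1}v_2^{-a_2}$, where $a_1,a_2\ge0$ and $\mathbb E^0[V_1^{-2a_1}V_2^{-2a_2}]<\infty$.

**Theorem 1 (Zhou, 2021).** *Under R1–R6, a correctly specified copula family satisfies $\mathbf S^*(\theta^*)=\mathbf V^*(\theta^*)$.*

The proof is in Appendix A and uses neither R3 nor R6. For a direction $h$, it considers

$$
R_t=\frac{L(\theta_0+th)}{L(\theta_0)},\qquad s=h^\top\ell_\theta(\theta_0),\qquad Q_t=\frac{R_t-1-ts}{t^2}. \tag{3}
$$

The mean of $Q_t$ equals $-\mathbb E^0[s]/t$, and as $t\downarrow0$ it converges to $\frac12h^\top\{\mathbf V^*(\theta_0)-\mathbf S^*(\theta_0)\}h$. These two facts are compatible only if both quantities vanish.

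## 3 Information Matrix Equivalence with Unbounded Scores

Since $[0,1]^2\times\Theta$ is compact, R5 makes the score bounded. This excludes the Gaussian copula, whose uncensored score at $u_1=u_2=\Phi(x)$ is $\theta/(1-\theta^2)+x^2/(1+\theta)^2$. The bounds in R6 suggest that growth near the edges of the square was meant to be allowed. The next theorem allows it, and needs no smoothness of the score in $(u_1,u_2)$.

**Theorem 2.** *Assume R1, R2, R6(i) and R6(iii), and let $\ell(\cdot\,;z)$ be twice continuously differentiable on $\Theta$ for every possible observation $z$. Suppose that the family is correctly specified, and that $\theta_0$ is interior or $\Theta$ is convex. Then $\mathbf S^*(\theta^*)=\mathbf V^*(\theta^*)$.*

The proof is in Appendix B. Only the convergence of $\mathbb E^0[Q_t]$ needs a new justification. We bound the Hessian by a function of $U_1$ plus a function of $U_2$. The mean of such a bound does not depend on $\theta$, and this controls the large values of $R_t$.

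**Remark 1.** For general densities, square-integrable bounds on the score and Hessian under the true law do not imply the equivalence. For $0<x<1$ and $|\theta|\le1$, let

$$
f_\theta(x)=x^8+x\,\beta(|\theta|/x)^7,\qquad \beta(y)=\max\{(y-1)(2-y),0\}.
$$

Substituting $y=|\theta|/x$ gives $\int_0^1f_\theta\,dx=1/9+\kappa\theta^2$, where $\kappa=\int_1^2\beta(y)^7y^{-3}dy>0$. Normalize $f_\theta$ to a density and take $\theta_0=0$, so that the true density is $9x^8$.

Because $x^k\beta^{7-k}\le x^7+\beta^7$ for $k=1,2$, the score is $O(x^{-2})$ and the Hessian is $O(x^{-4})$, uniformly in $\theta$. Both bounds are square integrable under the true density. However, $f_\theta(x)=x^8$ whenever $|\theta|<x$. Hence $\mathbf V^*(0)=0$, while $\mathbf S^*(0)=18\kappa>0$.

## 4 Concluding Remarks

Censoring enters the proofs only through the change of measure in Lemma 1 and the fact that the law of each $U_r$ is free of $\theta$. The proof of Theorem 1 therefore applies unchanged to any number of event times. So does that of Theorem 2, provided that the score has a square-integrable bound and the Hessian is bounded by a sum of integrable functions of single coordinates $U_r$. We have not revisited Zhou's asymptotic results for the test statistic.

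The discussion following the theorem in Zhou (2021) also asserts that the two matrices differ under misspecification. This is not part of the theorem, and it can fail. For the family $u_1u_2\{1+\theta(1-u_1)(1-u_2)\}$ with $|\theta|\le1/2$, the likelihood (2) is affine in $\theta$. Thus $\ell_{\theta\theta}+\ell_\theta^2=0$ identically, and the matrices agree whatever the true copula is.

# Appendix

## A Proof of Theorem 1

Let $\mathbb E_\theta$ denote expectation when $Y$ has copula $\mathbb C(\cdot\,;\theta)$ and the independent vector $B$ keeps its true law. Correct specification gives $\mathbb E^0=\mathbb E_{\theta_0}$.

**Lemma 1.** *For $\theta,\vartheta\in\Theta$ and measurable $g\ge0$,*

$$
\mathbb E_\vartheta\big[g(Z)\,L(\theta)/L(\vartheta)\big]=\mathbb E_\theta[g(Z)].
$$

**Proof of Lemma 1.** Condition on $B=b$. For a pattern $\delta$, split $y$ into its observed coordinates $y_o$ and censored coordinates $y_c$. The pattern occurs when $y_o\ge b_o$ and $y_c<b_c$, and the observation $z$ then depends on $y$ only through $y_o$. Integrating the density $c(y;\theta)$ over $y_c<b_c$ gives $L(\theta;z)$ for almost every $y_o$. By Tonelli's theorem,

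$$
\mathbb E_\theta[g(Z)\mid B=b]=\sum_\delta\int_{b_o<y_o<1}g(z)L(\theta;z)\,dy_o .
$$

Here an integral over no coordinates means evaluation, and patterns that censor a coordinate with $b_r=0$ are omitted. Replacing $\theta$ by $\vartheta$ and $g$ by $gL(\theta)/L(\vartheta)$ leaves the right side unchanged. Now average over $b$. ∎

**Identification of $\theta^*$.** Taking $g=1$ gives

$$
\mathbb E^0[L(\theta)/L(\theta_0)]=1\qquad\text{for all }\theta\in\Theta. \tag{4}
$$

Since $\log x\le x-1$, it follows that $\mathbb E^0[\ell(\theta)]\le\mathbb E^0[\ell(\theta_0)]$. By R2, $\theta^*=\theta_0$.

**The equivalence at an interior point.** Put $M(\theta)=\ell_{\theta\theta}+\ell_\theta\ell_\theta^\top$. We must show that $\mathbb E^0[M(\theta_0)]=0$. Take any sufficiently small $h$, and use the notation (3) for $0<t\le1$.

By R5 and compactness, $\ell_\theta$ and $M$ are bounded. Hence $R_t$ and its second derivative $R_t\,h^\top M(\theta_0+th)h$ are bounded, uniformly in $t$ and in the data. By Taylor's theorem, $Q_t$ is bounded and tends to $\frac12h^\top M(\theta_0)h$. Equation (4) and bounded convergence give

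$$
-\frac{\mathbb E^0[s]}{t}=\mathbb E^0[Q_t]\longrightarrow\tfrac12\,h^\top\mathbb E^0[M(\theta_0)]\,h\qquad(t\downarrow0). \tag{5}
$$

A constant multiple of $1/t$ with a finite limit is zero. So the quadratic form of the symmetric matrix $\mathbb E^0[M(\theta_0)]$ vanishes for all small $h$, and the matrix is zero.

**Boundary points.** The preceding argument gives $\mathbb E_\theta[M(\theta)]=0$ for every interior $\theta$. With $\rho_\theta=L(\theta)/L(\theta_0)$, Lemma 1 rewrites this as $\mathbb E^0[\rho_\theta M(\theta)]=0$. Let $\theta\to\theta_0$ through interior points. By (4), R4 and bounded convergence,

$$
\mathbb E^0|\rho_\theta-1|=2\,\mathbb E^0(1-\rho_\theta)_+\to0 .
$$

As $M$ is bounded and continuous, $\mathbb E^0[M(\theta_0)]=0$. ∎

## B Proof of Theorem 2

Lemma 1, Equation (4) and the identity $\theta^*=\theta_0$ did not use R5. Choose $h$ with $\|h\|\le1$ such that $\theta_0+th\in\Theta$ for $0\le t\le2$. The set of such $h$ has nonempty interior, so it suffices to prove the limit in (5) for each of them. Write $D_t=\log R_t$, and let dots denote derivatives in $t$.

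**Bounds on the derivatives.** By R6(i), $|\dot D_t|\le w$ for a random variable $w$ with $\mathbb E^0[w^2]<\infty$. By R6(iii) and the inequality $2xy\le x^2+y^2$,

$$
|\ddot D_t|\le W:=\tfrac q2\big(V_1^{-2a_1}+V_2^{-2a_2}\big).
$$

Both terms in parentheses are at least one, so each is at most their product. Thus $K=\mathbb E^0[W]$ is finite. Under every copula, $Y_r$ is uniform and independent of $B_r$, so the law of $U_r$ is free of $\theta$. Lemma 1 therefore gives

$$
\mathbb E^0[R_tW]=K\qquad(0\le t\le2). \tag{6}
$$

**Control of large likelihood ratios.** Let $0<t\le1$. Since $D_0=0$ and $|\ddot D|\le W$,

$$
D_t\le(D_{2t}-D_t)+t^2W\le R_{2t}/R_t-1+t^2W .
$$

Put $\psi(x)=1+(x-1)e^x$, which is nonnegative. Multiplying the last display by $R_t$ and adding $1-R_t$ yields

$$
\psi(D_t)\le R_{2t}-2R_t+1+t^2R_tW .
$$

By (4) and (6),

$$
\mathbb E^0[\psi(D_t)]\le Kt^2. \tag{7}
$$

This is a Kullback–Leibler bound, and we use it as in de la Vallée Poussin's criterion for uniform integrability.

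**Passage to the limit.** With $\varphi(x)=e^x-1-x\ge0$, write

$$
Q_t=\frac{D_t-ts}{t^2}+\frac{\varphi(D_t)}{t^2}.
$$

The first term is at most $W/2$ in absolute value, so its mean tends to $\frac12\mathbb E^0[\ddot D_0]$. For the second term, fix $m>1$ and split according to the size of $D_t$.

- On $\{D_t\le m\}$ we have $\varphi(D_t)/t^2\le e^mw^2/2$. Also $I(D_t\le m)\,\varphi(D_t)/t^2\to s^2/2$ pointwise. By dominated convergence, the mean of this part tends to $\frac12\mathbb E^0[s^2]$.
- On $\{D_t>m\}$ we have $\varphi(D_t)\le e^{D_t}\le\psi(D_t)/(m-1)$. By (7), the mean of this part lies between $0$ and $K/(m-1)$.

Letting first $t\downarrow0$ and then $m\to\infty$, we obtain

$$
\mathbb E^0[Q_t]\longrightarrow\tfrac12\,\mathbb E^0[\ddot D_0+s^2]=\tfrac12\,h^\top\mathbb E^0[M(\theta_0)]\,h .
$$

This is (5), so the limit is zero as before. A symmetric matrix whose quadratic form vanishes on an open set is zero. Hence $\mathbf S^*(\theta^*)=\mathbf V^*(\theta^*)$. ∎
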